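# Efficiency of Nonparametric Maximum Likelihood for Transformation Models with Length-Biased Data and One Mismeasured Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival times from prevalent cohorts are left-truncated or length-biased, and covariates are often measured with error. We study the estimator that maximizes the likelihood jointly over the regression coefficients, the transformation and the covariate distribution, with no sieve, penalty or extrapolation. One bounded covariate has normal error of known variance, and the other covariates take finitely many values. The link has a rational hazard factor, as in the proportional hazards and proportional odds models. Truncation and censoring are independent of the failure time and covariates, the time horizon is finite, and the probability of being at risk is bounded below wherever failures can occur. We prove that the coefficients are estimated at the root-$n$ rate for every covariate distribution in this model. If the mismeasured covariate has infinite support in each stratum, the estimator is asymptotically normal and efficient, and Wilks' theorem holds. The truncation distribution may be known or unspecified. No least favourable submodel is assumed to exist. The main tool is a general theorem on projecting noise onto a set of mixtures.

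**Keywords:** Length-biased sampling; measurement error; semiparametric efficiency; semiparametric mixture; transformation model.

## 1. Introduction

A prevalent cohort enrols people whose disease has begun and who have not yet failed. Let $T^*$ be the time from onset to failure and $A^*$ the time from onset to recruitment. A subject is sampled only if $T^*>A^*$. We fix a horizon $\tau$, admit only onsets with $A^*<\tau$, and end follow-up at time $\tau$ after onset. Under a constant incidence rate $A^*$ is uniform, and the sample is called *length-biased*. For a sampled subject with times $(A,T)$ and residual censoring time $C$, we record $Y=\min(T,A+C,\tau)$ and $\delta=1\{T=Y\}$.

The covariates $V=(X,Z)$, with scalar $X$, act through the transformation model
$$H(T^*)=-\beta^\top V+\epsilon ,$$
where $H$ is unknown and increasing and the law of $\epsilon$ is known. Writing $\Lambda=e^H$ and $P(\epsilon>u)=S(e^u)$, this reads
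$$P(T^*>t\mid V=v)=S\{\Lambda(t)e^{\beta^\top v}\}. \tag{1}$$
In place of $X$ we observe
$$W=X+\eta,\qquad \eta\sim N(0,\sigma^2). \tag{2}$$
The population distribution $G$ of $V$ is unspecified.

Chen (2018) considered (1) and (2) under length-biased sampling, and applied simulation-extrapolation to the estimating equations of Wang and Wang (2015). His consistency theorem assumes that the chosen extrapolation function is the true one. It does not address the information bound, and it leaves an unspecified truncation distribution for future work.

Without truncation, consistent estimators are known for the Cox model (Nakamura 1992; Kong and Gu 1999) and the proportional odds model (Sinha and Ma 2016). Xu et al. (2016) constructed locally efficient estimators for the Cox model, whose efficiency depends on a working model.

The direct approach is to maximize the likelihood over $(\beta,\Lambda,G)$, as Hu et al. (1998) proposed for the Cox model. To our knowledge, no limit distribution has been published for this estimator. The obstacle is a general one. Kiefer and Wolfowitz (1956) proved consistency for semiparametric mixtures, but published efficiency results cover only special models; see van der Vaart (1996) and the review in Franssen et al. (2024). Those proofs use an explicit efficient score, typically obtained from a sufficient statistic for the latent variable. Here no such reduction is available, the equation for the least favourable direction is severely ill-posed, and $\Lambda$ is a second infinite-dimensional parameter.

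We show that the estimator nevertheless obeys the classical theory, in the setting described in the abstract and made precise in Appendix A. The root-$n$ rate holds whether $G$ is smooth, singular or discrete. Efficiency requires in addition only that $X$ have infinite support given each value of $Z$.

Section 2 defines the estimator and states the results. Section 3 discusses their scope. The conditions and proofs are in the appendices.

## 2. Main Results

### 2.1. Construction of the Likelihood

Let $X$ lie in a known compact interval $\mathcal X$, which may be much larger than its support, and let $Z$ lie in a finite set $\mathcal Z$. We call $\mathcal X\times\{z\}$ a *stratum*. Let $\phi$ be the $N(0,\sigma^2)$ density, and put
$$\kappa_0(\lambda,v;\beta)=S(\lambda e^{\beta^\top v}),\qquad \kappa_1=-\partial_\lambda\kappa_0,$$
$$q_d(w,z,\lambda;\beta,G)=\int\kappa_d(\lambda,(x,z);\beta)\,\phi(w-x)\,G(dx,z),\qquad d=0,1 .$$
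For $\theta=(\beta,\Lambda,G)$, let $\bar S_\theta(a)=\int\kappa_0(\Lambda(a),v;\beta)\,dG(v)$. We treat two designs.

- **Design K.** The law $F_A$ of $A^*$ is known, and $\mu_\theta(a)\equiv\int\bar S_\theta\,dF_A$. This covers length-biased sampling and, with $A^*=0$, ordinary right-censored data.
- **Design U.** The law of $A^*$ is unspecified. We condition on $A$, and $\mu_\theta(a)=\bar S_\theta(a)$.

For independent observations $O_i=(A_i,Y_i,\delta_i,W_i,Z_i)$, the likelihood is
$$L_n(\theta)=\prod_{i=1}^n\Lambda\{Y_i\}^{\delta_i}\,\frac{q_{\delta_i}(W_i,Z_i,\Lambda(Y_i);\beta,G)}{\mu_\theta(A_i)},$$
where $\Lambda\{t\}$ is the jump of $\Lambda$ at $t$.

### 2.2. The Estimator

Let $\hat\theta=(\hat\beta,\hat\Lambda,\hat G)$ be any maximizer of $L_n$ over

- $\beta$ in a compact set $\mathcal B\subset\mathbb R^p$;
- nondecreasing step functions $\Lambda$, starting from zero, with jumps at the observed failure times and $\Lambda(\tau)\le M$;
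- all probability measures $G$ on $\mathcal X\times\mathcal Z$.

A maximizer exists by compactness. Define the profile log-likelihood $pl_n(\beta)=\max_{\Lambda,G}\log L_n$.

### 2.3. Theoretical Results

Let $\chi(\theta)$ be a vector consisting of $\beta$, finitely many values $\Lambda(t)$ with $t\le\tau$, and finitely many moments $\int x^k\,dG$. Let $\theta_0$ be the true parameter, $P_0$ the law of $O$, $\mathbb P_n$ the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$.

**Theorem 2.1.** *Assume conditions (C1)–(C5) of Appendix A, in either design.*

1. *The estimator is consistent, uniformly for $\Lambda$ and weakly for $G$, and $\chi(\hat\theta)-\chi(\theta_0)=O_p(n^{-1/2})$.*

*Suppose also that $G_0$ has infinite support in every stratum. Then:*

2. *$\sqrt n\{\chi(\hat\theta)-\chi(\theta_0)\}=\mathbb G_ng_\chi+o_p(1)$, where $g_\chi$ is the efficient influence function. In particular, the efficient information $I$ for $\beta$ is positive definite, and $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,I^{-1})$.*
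3. *With $\tilde\ell$ the efficient score, uniformly over bounded $a$,*
$$pl_n(\beta_0+a/\sqrt n)-pl_n(\beta_0)=a^\top\mathbb G_n\tilde\ell-\tfrac12a^\top Ia+o_p(1).$$
*Hence $2\{pl_n(\hat\beta)-pl_n(\beta_0)\}\xrightarrow{d}\chi^2_p$.*

Part 2 and the delta method give efficient estimators of $H(t)$, where it is finite, and of the survival probabilities (1). Part 3 gives confidence regions, and its second differences estimate $I$.

After linearization, $\hat G$ is the projection of a noise vector onto the set of mixtures. The difficulty is the bias caused by the constraint $G\ge0$. The next theorem controls this bias and does not involve survival data.

Call a real Hilbert space $\mathcal H$ of functions on $\mathcal X\times\mathcal Z$ *divisible* if it has the following two properties.

- It contains the polynomials in $x$, and multiplication by the indicator of a stratum is a bounded operator on it.
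- Each $F(\cdot,z)$ extends analytically to a fixed complex neighbourhood $\mathcal N$ of $\mathcal X$. Uniformly in $\zeta\in\mathcal N$, and in the complexified norm,
$$|F(\zeta,z)|+\|R_\zeta F\|\lesssim\|F\|,\qquad R_\zeta F(x,z)=\frac{F(x,z)-F(\zeta,z)}{x-\zeta}.$$

We identify a signed measure $\nu$ with the element of $\mathcal H$ for which $\langle F,\nu\rangle=\int F\,d\nu$.

**Theorem 2.2.** *Let $\mathcal H$ be divisible, and let $G_0$ be a probability measure charging every stratum. Let $\hat G_n$ be random probability measures. Let $\xi_n,\varepsilon_n$ be random elements of $\mathcal H$ with $E\langle\xi_n,F\rangle^2\lesssim\|F\|^2$ uniformly in $n$ and $F$, and $\|\varepsilon_n\|=O_p(1)$. Suppose that*
$$D_n=\xi_n+\varepsilon_n-\sqrt n(\hat G_n-G_0)$$
*satisfies*
$$\max_vD_n(v)\le o_p(n^{-1/2}),\qquad \int D_n\,d\hat G_n\ge-o_p(n^{-1/2}).$$
*Then $\langle D_n,F\rangle=O_p(1)$ for every $F\in\mathcal H$. If $G_0$ has infinite support in every stratum, then $\langle D_n,F\rangle=o_p(1)$ for every $F\in\mathcal H$.*

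The conditions on $D_n$ are an approximate form of the gradient characterization of Lindsay (1983). The conclusion holds for every $F$, however rough. This is why no regularity of the least favourable direction is needed.

## 3. Discussion

The proof splits $\mathcal H$ at the nodes of a discrete approximation to $G_0$ of accuracy $n^{-1/2}$. The likelihood fits almost freely in the directions carried by the nodes, and can hardly move in the others. Divisibility shows that the transition between the two has bounded complexity.

Several restrictions remain.

- The argument is one-dimensional and does not cover two mismeasured covariates.
- Links with a non-rational hazard factor, such as the probit, are not covered.
- Under purely length-biased sampling, (C4) requires an initial period without failures.
- For finitely supported $X$ we prove the rate but give no limit law.

The paper is theoretical and contains no numerical study.

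## Appendix A. Regularity Conditions

**(C1)** The hazard factor $\rho=-S'/S$ is a rational function, finite and positive on $[0,\infty)$, and $S(0)=1$. Write $\rho=\rho_1/\rho_2$ with coprime polynomials positive on $[0,\infty)$.

**(C2)** $\beta_0$ is interior to $\mathcal B$, and $\Lambda_0(\tau)<M$. The function $\Lambda_0$ is absolutely continuous, vanishes on $[0,t_0]$, and has a positive derivative almost everywhere on $(t_0,\tau]$, for some $t_0\in[0,\tau)$.

**(C3)** In the population, $(A^*,C)$, $(T^*,V)$ and $\eta$ are mutually independent. The variance $\sigma^2>0$ is known.

**(C4)** $\pi(t)=P(A^*<t\le A^*+C)$ is bounded away from zero on $(t_0,\tau]$.

**(C5)** $G_0$ charges every stratum, and $\operatorname{cov}(V)$ is nonsingular.

Condition (C1) includes $\rho(y)=(1+ry)^{-1}$ for all $r\ge0$. Proportional hazards is $r=0$, and proportional odds is $r=1$. For uniform $A^*$ independent of $C$, (C4) holds if $t_0>0$ and $P(C>0)>0$. For $A^*=0$, it holds with $t_0=0$ if $P(C\ge\tau)>0$.

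## Appendix B. Proof of Theorem 2.2

Both lemmas concern a single stratum, so we drop $z$ and work in the subspace of functions supported there. We may take $\mathcal N=\{\zeta:\operatorname{dist}(\zeta,\mathcal X)<r\}$. Let $\mathcal N_1$ and $\mathcal N_2$ have radii $r/2$ and $r/4$.

For a polynomial $Q$ with all its zeros in $\mathcal X$, let $\mathcal H_Q$ consist of those $F$ for which $F/Q$ is analytic. This subspace is closed and has codimension $\deg Q$. Implied constants depend only on $\mathcal H$.

**Lemma B.1.** *If $Q\ge0$ on $\mathcal X$, there is $F_Q\in\mathcal H_Q$ with $\|F_Q\|\lesssim1$ and $F_Q\ge0$ on $\mathcal X$, such that for every $F\in\mathcal H_Q$ the ratio $F/F_Q$ is analytic on $\mathcal N_2$ and satisfies $|F/F_Q|\lesssim\|F\|$ there.*

*Proof.* Fix $y\in\mathcal X$ and put $Q_1=(x-y)Q$. Let $f$ be a unit vector of $\mathcal H_Q$ orthogonal to $\mathcal H_{Q_1}$. The functional $\langle\cdot,f\rangle$ depends only on the Hermite data at the zeros of $Q_1$. Hence
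$$\langle F,f\rangle=\frac1{2\pi i}\oint \frac{F\,U}{Q_1}$$
for a real polynomial $U$ with $\deg U<\deg Q_1$.

For $F\in\mathcal H_Q$ put $\psi_F=FU/Q$. Since $U(x)/\{Q_1(x)(x-\zeta)\}=O(x^{-2})$ at infinity, the residue theorem gives
$$\langle F,f\rangle=\psi_F(y),\qquad\langle R_\zeta F,f\rangle=\frac{\psi_F(\zeta)-\psi_F(y)}{\zeta-y}.$$
Thus $|\psi_F|\lesssim\|F\|$ on $\mathcal N$, and $\psi_f(y)=1$.

By Jensen's formula, $\psi_f$ has a bounded number of zeros in $\mathcal N_1$. Dividing an analytic function by the linear factor of a zero in $\mathcal N_1$ increases its supremum on $\mathcal N$ by at most a constant factor. By Harnack's inequality, $\psi_f$ with all these zeros divided out is bounded below in modulus on $\mathcal N_2$.

Let $b_1,\dots,b_k$ be the zeros of $f/Q$ in $\mathcal N_1$, and put
$$F_Q=\pm f\Big/\prod_l(x-b_l)=\pm R_{b_1}\cdots R_{b_k}f .$$
This function is real and has bounded norm. Choose the sign so that $F_Q/Q>0$ on $\mathcal X$. The remaining zeros of $\psi_f$ in $\mathcal N_1$ are those of $U$, so they are also zeros of $\psi_F$. Up to sign, $F/F_Q$ is $\psi_F$ with these zeros removed, divided by $\psi_f$ with all its zeros in $\mathcal N_1$ removed. The bound follows. ∎

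**Lemma B.2.** *For $0<t<\|G_0\|$ there is a polynomial $Q'$ as in Lemma B.1 with the following properties.*

(a) *$\int F_{Q'}\,dG_0\lesssim t$.*

(b) *There are an operator $T$ with Hilbert–Schmidt norm $\lesssim1$, a curve $\Gamma$ of bounded length, and vectors $e_\zeta$ with $\|e_\zeta\|\lesssim1$, such that every $F\in\mathcal H$ that is nonnegative on $\mathcal X$ satisfies*
$$F-TF-\oint_\Gamma\varphi_F(\zeta)e_\zeta\,d\zeta\in\mathcal H_{Q'}\quad\text{with}\quad\sup_\Gamma|\varphi_F|\lesssim\|F\|+t^{-1}\!\int F\,dG_0 .$$

*Proof.* Let $G_m$ be a nearest point to $G_0$ among positive measures on $\mathcal X$ with at most $m$ atoms, and let $a_m=\|G_0-G_m\|$. The norm controls total mass, and $x\mapsto\delta_x\in\mathcal H$ is smooth. So $G_m$ exists and $a_m\downarrow0$.

Let $Q_m\ge0$ have a double zero at each interior atom of $G_m$ and a simple zero at each endpoint atom. Stationarity in the weights and locations shows that the function $G_0-G_m\in\mathcal H$ lies in $\mathcal H_{Q_m}$. By Lemma B.1,
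$$a_m^2=\langle G_0-G_m,G_0\rangle\lesssim a_m\int F_{Q_m}dG_0 .$$
Also $\int F_{Q_m}dG_0=\langle F_{Q_m},G_0-G_m\rangle\lesssim a_m$. Hence
$$\int F_{Q_m}\,dG_0\asymp a_m. \tag{B.1}$$

If $G_m$ has fewer than $m$ atoms, it is stationary for adding mass anywhere. It is then the nearest point in the whole cone of positive measures, so $a_m=0$. Therefore $2m-2\le\deg Q_m$ whenever $a_m>0$, while always $\deg Q_m\le2m$.

Choose $m$ with $a_m\le t<a_{m-1}$, and put $Q'=Q_m$ and $Q=Q_{m-1}$. Then (a) holds and $\deg Q'-\deg Q\le4$.

Let $\nu=(G_0-G_{m-1})/a_{m-1}$ and $C_\nu(\zeta)=\int(\zeta-x)^{-1}d\nu(x)$. For $\zeta\in\mathcal N\setminus\mathcal X$,
$$F(\zeta)C_\nu(\zeta)=\langle R_\zeta F,\nu\rangle+\int\frac{F(x)}{\zeta-x}\,d\nu(x).$$
If $F\ge0$, then $\int F\,d|\nu|\le\|F\|+2a_{m-1}^{-1}\int F\,dG_0$. So on compact subsets of $\mathcal N\setminus\mathcal X$,
$$|FC_\nu|\lesssim\|F\|+a_{m-1}^{-1}\int F\,dG_0 .$$

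By (B.1), $F_QC_\nu$ is therefore locally bounded, and its integral around $\mathcal X$ is $2\pi i\int F_Q\,d\nu$, which is bounded away from zero. As $t$ varies, these functions form a normal family with no zero limit. Consequently $|F_QC_\nu|\gtrsim1$ on some curve $\Gamma=\{\operatorname{dist}(\zeta,\mathcal X)=r'\}$ with $r/10\le r'\le r/5$. Writing $\varphi_F=F/F_Q$, we obtain
$$\sup_\Gamma|\varphi_F|\lesssim\|F\|+a_{m-1}^{-1}\int F\,dG_0\qquad(F\ge0). \tag{B.2}$$

For any $F\in\mathcal H$ and $x$ inside $\Gamma$, Hermite's formula reads
$$F(x)-\frac1{2\pi i}\oint_\Gamma\varphi_F(\zeta)R_\zeta F_Q(x)\,d\zeta=\frac{F_Q(x)}{2\pi i}\oint_\Gamma\frac{\varphi_F(\zeta)}{\zeta-x}\,d\zeta .$$
The left side is in $\mathcal H$, and the right side is divisible by $Q$. Let $P$ and $P'$ be the orthogonal projections onto $\mathcal H_Q$ and $\mathcal H_{Q'}$. Then
$$(1-P)F=\oint_\Gamma\varphi_F(\zeta)e_\zeta\,d\zeta,\qquad e_\zeta=\frac{(1-P)R_\zeta F_Q}{2\pi i}. \tag{B.3}$$

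If $F\in\mathcal H_{Q'}$, Lemma B.1 and (B.2) applied to $F_{Q'}$ give $|\varphi_F|\lesssim\|F\|$ on $\Gamma$. By (B.3), $(1-P)P'$ is an integral of bounded rank-one operators, so its Hilbert–Schmidt norm is bounded. Taking traces,
$$\|(1-P')P\|_{HS}^2-\|(1-P)P'\|_{HS}^2=\deg Q'-\deg Q\le4 .$$
Set $T=(1-P')P$. Since $F-TF-(1-P)F=P'PF\in\mathcal H_{Q'}$, part (b) follows from (B.2) and (B.3). ∎

*Proof of Theorem 2.2.* Drop the index $n$ and put $\Delta=\sqrt n(\hat G-G_0)$. Subtract the constant function $(\max D)^+$ from both $D$ and $\varepsilon$. We may then assume that $D\le0$ and $\sqrt n\int D\,d\hat G=o_p(1)$. Put
$$\gamma=-\sqrt n\int D\,dG_0\ge0,\qquad\text{so that}\qquad\langle D,\Delta\rangle=\gamma+o_p(1).$$

Fix $K\ge1$ and apply Lemma B.2 in each stratum with $t=K/\sqrt n$. Let $P$ now denote the orthogonal projection onto the sum of the spaces $\mathcal H_{Q'}$, and let $F_*$ be the sum of the functions $F_{Q'}$. Put $J=(1-P)D+P\Delta$. Since $D+\Delta=\xi+\varepsilon$, we have $\langle D,\Delta\rangle=\langle\xi+\varepsilon,J\rangle-\|J\|^2$. Hence
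$$\gamma+\|J\|^2=\langle\xi,P\Delta\rangle+\langle\xi,(1-P)D\rangle+O_p(1)\|J\|+o_p(1). \tag{B.4}$$

*The first term.* By Lemma B.1, the value of $P\xi/F_*$ at $\zeta\in\mathcal N_2$ is a deterministic bounded linear functional of $\xi$. Cauchy's formula then gives $|P\xi|\le\Xi F_*$ on $\mathcal X\times\mathcal Z$, with $E\,\Xi\lesssim1$. By (a),
$$|\langle\xi,P\Delta\rangle|\le\Xi\sqrt n\int F_*\,d(\hat G+G_0)\lesssim\Xi\,(K+|\langle F_*,P\Delta\rangle|)\lesssim\Xi\,(K+\|J\|).$$

*The second term.* The function
$$F=-D+P\xi+\Xi F_*=-(1-P)D+P\Delta-P\varepsilon+\Xi F_*$$
is nonnegative. It satisfies
$$\|F\|\lesssim\|J\|+\|\varepsilon\|+\Xi,\qquad t^{-1}\!\int F\,dG_0\lesssim\gamma/K+\Xi,\qquad(1-P)F=-(1-P)D .$$
By (b),
$$|\langle\xi,(1-P)D\rangle|\le\Xi'\,(\|J\|+\|\varepsilon\|+\Xi+\gamma/K).$$
Here $\Xi'$ is a constant multiple of $\|T^*(1-P)\xi\|+\oint|\langle\xi,(1-P)e_\zeta\rangle||d\zeta|$, summed over strata. Thus $E\,\Xi'\lesssim1$ uniformly in $K$.

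*Conclusion.* Choose $K$ so large that $\Xi'\le K/2$ with probability close to one. On that event (B.4) gives $\gamma/2+\|J\|^2\le O_p(1)(1+\|J\|)$, so $\gamma$ and $\|J\|$ are bounded in probability. For any $F\in\mathcal H$,
$$\langle D,F\rangle=\langle(1-P)D-P\Delta,F\rangle+\langle\xi+\varepsilon,PF\rangle .$$
Hence $\langle D,F\rangle=O_p(\|F\|)$, with tightness uniform in $F$.

For a measure $F=bG_0$ with bounded $b$, we have $|\langle D,F\rangle|\le\|b\|_\infty\gamma/\sqrt n=o_p(1)$. If the support is infinite in every stratum, these measures are dense in $\mathcal H$, because an analytic function vanishing on the support is zero. The uniform bound extends the convergence to every $F$. ∎

## Appendix C. Proof of Theorem 2.1

### C.1. Notation

In this appendix $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(P_0)$, and constants may depend on the model and on $\theta_0$. Probabilities are outer probabilities where necessary.

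Let $N_n(t)=\mathbb P_n\delta1\{Y\le t\}$ and $N_0=EN_n$. By (C4), $dN_0/d\Lambda_0$ is bounded above and below. Write $\nu(1)$ for the total mass of $\nu$, and put
$$m_\theta=\log q_\delta(W,Z,\Lambda(Y);\beta,G)-\log\mu_\theta(A)+\log G(1)-G(1).$$
The likelihood is invariant to scaling $G$. So $\hat\theta$ maximizes
$$\int\log(d\Lambda/dN_n)\,dN_n+\mathbb P_nm_\theta \tag{C.1}$$
even when $G$ ranges over all finite positive measures.

A direction is $u=(b,K,\nu)$, with $b\in\mathbb R^p$, $K$ a bounded function and $\nu$ a signed measure. Derivatives are written $\dot m_\theta[u]$ and $\ddot m_\theta[u,u']$, and zero components are omitted. When $K=K_h:=\int_0^\cdot h\,d\Lambda_0$ with $h\in L^2(N_0)$, put
$$s[u]=\delta h(Y)+\dot m_{\theta_0}[u]+\nu(1).$$
This is the usual score plus the constant $\nu(1)$. Differentiating the total probability gives
$$P_0\dot m_{\theta_0}[u]=-\int h\,dN_0,\qquad P_0\ddot m_{\theta_0}[u,u']=\int hh'\,dN_0-\langle s[u],s[u']\rangle . \tag{C.2}$$
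One checks this first for bounded $h,h'$ and positive $\nu,\nu'$, and extends it by linearity and continuity.

Let $E^*$ denote expectation in the unsampled population. Put $L=\Lambda_0(\tau)$ and $U=\Lambda_0(T^*\wedge\tau)$. Let $\mathfrak m$ be Lebesgue measure on $[0,L)$ plus a unit mass at $L$. Given $V=v$, the variable $U$ has $\mathfrak m$-density $k(\lambda,v)$, equal to $\kappa_1$ for $\lambda<L$ and to $\kappa_0$ at $L$. This density is bounded above and below. Define
$$r_\nu(w,z,\lambda)=\frac{\int k\,\phi(w-x)\,\nu(dx,z)}{\int k\,\phi(w-x)\,G_0(dx,z)},\qquad\|\nu\|_*^2=E^*r_\nu^2(W,Z,U).$$
The dual space $\mathcal H_*$ consists of the functions $F(v)=E^*\{g(W,Z,U)\mid V=v\}$, normed by the smallest possible $(E^*g^2)^{1/2}$.

### C.2. Three Lemmas

**Lemma C.1.** *$\mathcal H_*$ is divisible.*

*Proof.* The space is an orthogonal sum over strata. It contains $x^j$, represented by a Hermite polynomial in $W$.

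Fix a stratum and let $f=\phi*G_0(\cdot,z)$. Then $E^*|g|^2\asymp\iint|g|^2f\,dw\,d\mathfrak m$, and $(\log f)'(w)=-w/\sigma^2+O(1)$. With $\bar g(x,\lambda)=\int g(w,\lambda)\phi(w-x)\,dw$, we have $F=\int\bar g\,k\,d\mathfrak m$. By Cauchy–Schwarz, $\bar g$ is entire in $x$, and $\|\bar g(\zeta,\cdot)\|_{L^2(\mathfrak m)}\lesssim\|g\|$ for bounded $\zeta$. Take $\mathcal N$ so thin that $k$ is analytic and bounded on it. This gives the bound on $|F(\zeta)|$. Moreover,
$$R_\zeta F=\int(R_\zeta\bar g)\,k\,d\mathfrak m+\int\bar g(\zeta,\cdot)\,R_\zeta k\,d\mathfrak m. \tag{C.3}$$

*First term.* For fixed $\lambda$, solve Stein's equation $(w-\zeta)g_\zeta-\sigma^2g_\zeta'=g-\bar g(\zeta)$ by
$$g_\zeta(w)=\frac1{\sigma^2\phi(w-\zeta)}\int_w^\infty\{g(y)-\bar g(\zeta)\}\phi(y-\zeta)\,dy .$$
For $0\le w\le y$,
$$\Big|\frac{\phi(y-\zeta)}{\phi(w-\zeta)}\Big|\sqrt{\frac{f(w)}{f(y)}}\le\exp\Big\{-\frac{(y-w)^2}{4\sigma^2}+c(y-w)\Big\}.$$
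For $w<0$, use instead minus the integral over $(-\infty,w)$, which has the same value. Young's inequality gives $\|g_\zeta\|_{L^2(f)}\lesssim\|g\|_{L^2(f)}$. Integration by parts gives $\bar g_\zeta=R_\zeta\bar g$. This bounds the first term of (C.3).

*Second term.* Put $y_x=e^{\beta_0^\top(x,z)}$, $S_x(\lambda)=S(\lambda y_x)$ and $\alpha_x(\lambda)=y_x\rho(\lambda y_x)$. Differentiating $S_x/S_\zeta$ in $\lambda$ gives
$$\frac{S_x(\lambda)-S_\zeta(\lambda)}{x-\zeta}=-S_\zeta(\lambda)\int_0^\lambda\omega(\lambda',x)\,d\lambda',\qquad\omega=\frac{(\alpha_x-\alpha_\zeta)S_x}{(x-\zeta)S_\zeta}.$$
Since $k=-\partial_\lambda S_x$ for $\lambda<L$, the second term equals $\int_0^La(\lambda)\omega(\lambda,x)\,d\lambda$ for some $a$ with $\|a\|_{L^2}\lesssim\|g\|$.

Now $\alpha_x-\alpha_\zeta$ equals $(y_x-y_\zeta)/\rho_2(\lambda y_x)$ times a polynomial in $y_x$ with bounded coefficients. Choose polynomials with $\pi_1\rho_1+\pi_2\rho_2=1$. Then
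$$\frac{S_x(\lambda)}{\rho_2(\lambda y_x)}=\frac{\pi_1(\lambda y_x)}{y_x}k(\lambda,x)+\pi_2(\lambda y_x)\int_{(\lambda,L]}k\,d\mathfrak m .$$
So the second term is a finite sum of products
$$y_x^l\,\frac{y_x-y_\zeta}{x-\zeta}\int a_l\,k\,d\mathfrak m,\qquad\|a_l\|_{L^2(\mathfrak m)}\lesssim\|g\| .$$
The factor before the integral is a bounded mixture of exponentials $e^{cx}$ over bounded real $c$. Each $e^{cx}\int a_lk\,d\mathfrak m$ is represented by $e^{cW-c^2\sigma^2/2}a_l(U)$. ∎

**Lemma C.2.** *For $u=(b,K_h,\nu)$,*
$$\|s[u]\|_2\asymp\|u\|:=|b|+\|h\|_{L^2(N_0)}+\|\nu\|_* .$$

*Proof.* Let $r_\nu^{o}=E(r_\nu\mid O)$, which equals $q_\delta(\nu)/q_\delta(G_0)$. Then
$$s[\nu]=r_\nu^o-\mu(\nu)/\mu(G_0)+\nu(1),$$
where $q$ and $\mu$ are evaluated at $(\beta_0,\Lambda_0)$. The upper bound follows from Jensen's inequality and $|\mu(\nu)|+|\nu(1)|\lesssim\|\nu\|_*$.

For the lower bound we use corrected martingales, as in Nakamura (1992) and Sinha and Ma (2016). Put $y=e^{\beta_0^\top V}$, $\tilde V=(1,V^\top)^\top$, $N(t)=\delta1\{Y\le t\}$ and $R(t)=1\{A<t\le Y\}$. For a vector function $\psi\in L^2(\Lambda_0)$, consider
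$$\int\psi^\top\tilde V\,\{\rho_2(\Lambda_0y)\,dN-R\,y\rho_1(\Lambda_0y)\,d\Lambda_0\}.$$
Replace each $e^{cX}$ by $e^{cW-c^2\sigma^2/2}$, and each $Xe^{cX}$ by $(W-c\sigma^2)e^{cW-c^2\sigma^2/2}$. The result $g_\psi$ is observable, has mean zero, and satisfies $\|g_\psi\|_2\lesssim\|\psi\|$. Differentiating its expectation along $u$ gives
$$\langle g_\psi,s[u]\rangle=\int\psi^\top E\Big[\tilde V R\,y\rho_1(\Lambda_0y)\big\{h+b^\top V+O(\Lambda_0|b|+|K_h|)\big\}\Big]d\Lambda_0 .$$
The matrix $E\{\tilde V\tilde V^\top R\,y\rho_1\}$ is uniformly positive definite on $(t_0,\tau]$, by (C4) and (C5). Hence
$$|h(t)|+|b|\lesssim e(t)+\Lambda_0(t)|b|+|K_h(t)|\quad\text{for some }e\text{ with }\|e\|_{L^2(\Lambda_0)}\lesssim\|s[u]\|_2 .$$
Square this and integrate over $\{\Lambda_0\le c\}$ for a small fixed $c$. The last two terms are absorbed, giving $|b|\lesssim\|s[u]\|_2$. Gronwall's inequality then gives $\|h\|\lesssim\|s[u]\|_2$.

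It remains to treat $u=(0,0,\nu)$. First, $|\nu(1)|=|P_0s[\nu]|\le\|s[\nu]\|_2$. Next, by (C3), $-\log\bar S_\theta(a)=\int_0^adE_\theta N/E_\theta R$ when $G$ is a probability. By (C4), this Nelson–Aalen functional has an influence function bounded in $L^2$, uniformly in $a$. It follows that $|\mu(\nu)|\lesssim\|s[\nu]\|_2$, and so $\|r_\nu^o\|_2\lesssim\|s[\nu]\|_2$. Finally, observed failures and survivors to $\tau$ give $\|r_\nu^o\|_2\gtrsim\|\nu\|_*$, again by (C4). ∎

Let $\Theta$ be the set of $\theta$ with $\beta\in\mathcal B$, $\Lambda$ nondecreasing with values in $[0,M]$, and $G$ a probability whose stratum masses exceed a small fixed constant. With $\|\nu\|_1$ the total variation, put
$$|u|_\epsilon=|b|+\|K\|_\infty+\|\nu\|_*^{0.99}\|\nu\|_1^{0.01}+\epsilon^{10}\|\nu\|_1 .$$

**Lemma C.3.** *There is a function $\mathcal E(W)$ with all moments finite such that the following holds. If $\theta\in\Theta$ and $|\beta-\beta_0|+\|\Lambda-\Lambda_0\|_\infty\le\epsilon\le1$, the derivatives of $m_\theta$ of order $j\le3$ in directions $u_1,\dots,u_j$ are bounded by $\mathcal E\prod_i|u_i|_\epsilon$.*

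*Proof.* Let $\|\nu\|_1=1$, and put $M_j(\lambda)=\int x^j\kappa_0(\lambda,(x,z);\beta_0)\,\nu(dx,z)$. In Hermite polynomials,
$$q_0(w,z,\lambda;\beta_0,\nu)=\phi(w)\sum_j\frac{He_j(w/\sigma)M_j(\lambda)}{\sigma^jj!}.$$
For $\lambda<L$ we have $M_j(\lambda)=E^*[r_\nu\,\sigma^jHe_j(W/\sigma)1\{Z=z,U>\lambda\}]$, so $|M_j|\le c^{j+1}\sqrt{j!}\,\|\nu\|_*$. Every $\lambda$-derivative of fixed order is at most $c^{j+1}$. The Landau–Kolmogorov inequality on $[0,L]$ therefore bounds each such derivative by $c^{j+1}(\sqrt{j!}\,\|\nu\|_*)^{0.99}$.

Derivatives in $\beta$ obey the same bound, since $\partial_\beta\kappa_0=v\lambda\partial_\lambda\kappa_0$. Now use $|He_j(w)|\le E|w+i\mathsf N|^j$, with $\mathsf N$ standard normal, and sum over $j$. Every derivative of $q_d(\nu)$ of fixed order in $(\beta,\lambda)$, at $\beta_0$ and $\lambda\le L$, is at most
$$\phi(w)\exp\{c(1+|w|^{2/1.01})\}\,\|\nu\|_*^{0.99}.$$
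Taylor's formula transfers this bound to $\theta$, with a remainder $\lesssim\epsilon^{10}e^{c|w|}\phi(w)$. Integrating in $w$ bounds the derivatives of $\mu_\theta$. Finally, $q_d\gtrsim e^{-c|w|}\phi(w)$ and $\mu_\theta\gtrsim1$ on $\Theta$. ∎

We use one empirical process bound. If a class has $L^2$ bracketing entropy $O(1/x)$ at scale $x$, and an envelope of $L^2$ norm at most $d\lesssim1$, then
$$E\sup|\mathbb G_nf|\lesssim d^{1/2} \tag{C.4}$$
(van der Vaart and Wellner 1996, Theorem 2.14.2).

Functions of bounded variation have this entropy in every $L^4$ norm (ibid., Theorem 2.7.5). So do bounded sets of measures on $\mathcal X\times\mathcal Z$ in the bounded-Lipschitz metric. The functions $m_\theta$ and $\dot m_\theta[u]$ are Lipschitz in these arguments, with constant $e^{c(1+|W|)}$. Hence the entropy bound holds for the following classes:

- $m_\theta$, for $\theta\in\Theta$;
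- $\dot m_\theta[u]$, for $\theta\in\Theta$ and $u$ bounded in total variation;
- $\dot m_\theta[u]/|u|_\epsilon$, for fixed $u$ and $\theta$ as in Lemma C.3, where that lemma's proof supplies the Lipschitz constant.

### C.3. Consistency and a Preliminary Rate

We treat two cases together. In the *free case*, $\hat\theta$ is the full maximizer. In the *profile case*, $\hat\beta=\beta_0+O_p(n^{-1/2})$ is an arbitrary given sequence, and $(\hat\Lambda,\hat G)$ maximizes the likelihood at $\hat\beta$.

Define
$$r_0(t)=-P_0\dot m_{\theta_0}[1_{[t,\tau]}],\qquad\hat r(t)=-\mathbb P_n\dot m_{\hat\theta}[1_{[t,\tau]}].$$
Both are left-continuous and have bounded variation. By (C.2), $dN_0=r_0\,d\Lambda_0$, so $r_0\asymp1$ on $(t_0,\tau]$.

*Consistency.* We follow the comparison argument of Murphy (1994). Compare $\hat\theta$ with $(\beta_0,\int dN_n/r_0,G_0)$, using $\hat\beta$ in place of $\beta_0$ in the profile case. The criterion (C.1) is at most a constant plus $\mathbb P_n\log G(\mathcal X\times\{Z\})$. So $\hat\theta\in\Theta$ with probability tending to one.

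By Helly's theorem, take a subsequential limit $\theta^\dagger$, pointwise for $\Lambda$ and weak for $G$. The class $\{m_\theta\}$ is Glivenko–Cantelli. The first term of (C.1) is upper semicontinuous, by lower semicontinuity of relative entropy. Hence $P_0\log(p^\dagger/p_0)\ge0$, where $p^\dagger$ is the sub-probability density built from $\theta^\dagger$ using only the absolutely continuous part of $d\Lambda^\dagger$.

It follows that $p^\dagger=p_0$. By (C4), a singular part of $d\Lambda^\dagger$ would cause a loss of mass, so there is none.

The observed law, even conditionally on $A$, determines the marginal hazard. It also determines the law of $(W,Z)$ given $T^*=t\le\tau$ and given $T^*>\tau$. Deconvolution then determines the law of $(T^*\wedge\tau,V)$. So $G^\dagger=G_0$, and $\Lambda^\dagger e^{\beta^{\dagger\top}V}=\Lambda_0e^{\beta_0^\top V}$ almost surely. By (C5), $\theta^\dagger=\theta_0$. This proves consistency, including $\|\hat G-G_0\|_*\to0$.

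*Likelihood equations.* With probability tending to one, the constraints on $\beta$ and $\Lambda(\tau)$ are inactive, so $d\hat\Lambda=dN_n/\hat r$. Also $\hat r\to r_0$ uniformly, by Lemma C.3 and (C.4). Put
$$\hat h=r_0/\hat r-1,\qquad\hat u=(\hat\beta-\beta_0,K_{\hat h},\hat G-G_0),\qquad\hat E(t)=\int_0^t\hat r^{-1}d(N_n-N_0).$$
Then $\hat\theta-\theta_0=\hat u+(0,\hat E,0)$. Integration by parts gives $\|\hat E\|_\infty=O_p(n^{-1/2})$.

For $u=(b,K_h,\nu)$ define
$$\Psi_n[u]=\mathbb P_n\dot m_{\hat\theta}[u]+\int h\hat r\,d\Lambda_0 .$$
By the definition of $\hat r$, $\Psi_n[K_h]=0$. In the free case $\Psi_n[b]=0$ as well. Maximality in $G$ gives
$$\Psi_n[\delta_v]\le0\ \text{ for all }v,\qquad\Psi_n[\hat G]=0. \tag{C.5}$$

Expand $P_0\dot m_{\hat\theta}[u]$ about $\theta_0$, and use (C.2) and $\hat r\,d\Lambda_0=dN_0/(1+\hat h)$. For any $\epsilon\le1$ that is at least $|\hat\beta-\beta_0|+\|\hat\Lambda-\Lambda_0\|_\infty$,
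$$\Psi_n[u]=(\mathbb P_n-P_0)\dot m_{\hat\theta}[u]+P_0\ddot m_{\theta_0}[u,\hat E]-\langle s[u],s[\hat u]\rangle+O\big\{(|u|_\epsilon+\|h\|)(|\hat\theta-\theta_0|_\epsilon^2+\|\hat h\|_\infty^2)\big\}. \tag{C.6}$$

*Rate.* Put $d_n=\|\hat u\|+n^{-1/2}$, which is $o_p(1)$, and take the smallest admissible $\epsilon$. Then $|\hat\theta-\theta_0|_\epsilon$, $\|\hat h\|_\infty$ and $\Psi_n[b]$ for fixed $b$ are all $O_p(d_n^{0.99})$. By (C.5), $\Psi_n[\hat u]\ge-O_p(n^{-1/2}d_n^{0.99})$ in both cases. Taking $u=\hat u$ in (C.6) and using Lemma C.2,
$$d_n^2\lesssim|(\mathbb P_n-P_0)\dot m_{\hat\theta}[\hat u]|+O_p(n^{-1/2}d_n^{0.99})+O_p(d_n^{2.97}).$$
The first term is $O_p(n^{-1/2})$ by (C.4), so $d_n=O_p(n^{-1/4})$. Its envelope is then at most $n^{-0.24}\mathcal E$ with probability tending to one. A second use of (C.4) gives $d_n=O_p(n^{-0.31})$.

From now on $\epsilon=n^{-0.3}$. Let $\Omega_n$ be the event on which the likelihood equations hold and $|\hat\theta-\theta_0|_\epsilon+\|\hat h\|_\infty\le\epsilon$. Its probability tends to one.

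### C.4. Reduction to Theorem 2.2

Let $\mathcal J:L^2(P_0)\to L^2(N_0)$ be the adjoint of $h\mapsto s[K_h]$. Define
$$\xi(g)=\mathbb G_n\{g-\delta\,(\mathcal Jg)(Y)\},\qquad\mathcal R(g)=\xi(g)-\sqrt n\langle s[\hat u],g\rangle .$$
Note that $E\,\xi(g)^2\lesssim\|g\|_2^2$.

Let $E_n=\int_0^\cdot r_0^{-1}d(N_n-N_0)$. By (C.2) and Fubini's theorem,
$$P_0\ddot m_{\theta_0}[u,1_{[t,\tau]}]=r_0(t)(h-\mathcal Js[u])(t)\quad\text{for }N_0\text{-almost all }t.$$
Therefore, for each fixed $u$, almost surely
$$\mathbb G_n\dot m_{\theta_0}[u]+\sqrt nP_0\ddot m_{\theta_0}[u,E_n]=\xi(s[u]).$$
On $\Omega_n$, (C.4) bounds $\sqrt n\|\hat E-E_n\|_\infty$ and $|\mathbb G_n(\dot m_{\hat\theta}-\dot m_{\theta_0})[u]|/|u|_\epsilon$ by $O(n^{-0.15})$ in mean. So (C.6) yields, for deterministic $u$,
$$E\,1_{\Omega_n}\big|\sqrt n\,\Psi_n[u]-\mathcal R(s[u])\big|\lesssim n^{-0.1}(|u|_\epsilon+\|h\|). \tag{C.7}$$

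Let $\mathcal T_1$ consist of the scores $s[(b,K_h,0)]$ in the free case, and of the scores $s[K_h]$ in the profile case. It is closed by Lemma C.2. Since $\Psi_n$ vanishes in these directions, (C.7) gives $\mathcal R(g)=o_p(1)$ for each $g\in\mathcal T_1$.

Let $B\nu$ be the component of $s[\nu]$ orthogonal to $\mathcal T_1$, and let $\mathcal T_2$ be the closure of the range of $B$. By Lemma C.2, $\|B\nu\|_2\asymp\|\nu\|_*$. Moreover $B\nu=s[u_\nu]$ for a direction with $\|u_\nu\|\lesssim\|\nu\|_*$ and $\Psi_n[u_\nu]=\Psi_n[\nu]$.

Identify $g\in\mathcal T_2$ with the function $v\mapsto\langle g,B\delta_v\rangle$. Then $\mathcal T_2$ is $\mathcal H_*$ with an equivalent norm, so it is divisible by Lemma C.1. Under this identification a measure $\nu$ corresponds to $B\nu$.

We next make (C.7) uniform in $\nu$. Put $|||\nu|||=\|\nu\|_*+n^{-3}\|\nu\|_1$, so that $|\nu|_\epsilon\lesssim n^{0.03}|||\nu|||$. Let $\mathcal V_n$ be the span of the point masses at $\lceil c\log n\rceil$ Chebyshev nodes of $\mathcal X$ in each stratum. Elements of $\mathcal H_*$ are analytic on $\mathcal N$, so Lagrange interpolation converges geometrically. For large $c$, it assigns to each $\nu$ a measure $\nu^\circ\in\mathcal V_n$ with
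$$\|\nu-\nu^\circ\|_*\lesssim n^{-3}\|\nu\|_1,\qquad\|\nu^\circ\|_1\lesssim\log n\,\|\nu\|_1 .$$

Let $\xi_n\in B\mathcal V_n$ represent the restriction of $\xi$ to $B\mathcal V_n$. Define the linear functional
$$e(\nu)=\sqrt n\,\Psi_n[\nu]-\langle\xi_n-\sqrt n\,s[\hat u],B\nu\rangle .$$
Apply (C.7) to an Auerbach basis of $(\mathcal V_n,|||\cdot|||)$. This gives $|e(\nu)|\le O_p(n^{-0.06})|||\nu|||$ uniformly on $\mathcal V_n$. Lemma C.3 gives $|e(\nu-\nu^\circ)|\le O_p(n^{-2})\|\nu\|_1$ uniformly in $\nu$. Hence, uniformly over all signed measures,
$$|e(\nu)|\le o_p(1)\|\nu\|_*+o_p(n^{-1})\|\nu\|_1 .$$
By the Hahn–Banach theorem, there is $\varepsilon'_n\in\mathcal T_2$ with $\|\varepsilon'_n\|_2=o_p(1)$ and $|e(\nu)-\langle\varepsilon'_n,B\nu\rangle|\le o_p(n^{-1})\|\nu\|_1$.

The projection of $\sqrt n\,s[\hat u]$ onto $\mathcal T_2$ is $\sqrt nB(\hat G-G_0)+\varepsilon_n''$. Here $\varepsilon''_n$ is the projection of $\sqrt n\,s[\hat\beta-\beta_0]$. It is zero in the free case and has norm $O_p(1)$ in the profile case. Put
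$$D_n=\xi_n+\varepsilon'_n-\varepsilon''_n-\sqrt nB(\hat G-G_0).$$
Then $\langle D_n,B\nu\rangle=\sqrt n\,\Psi_n[\nu]+o_p(n^{-1})\|\nu\|_1$ uniformly in $\nu$. By (C.5), the hypotheses of Theorem 2.2 hold.

For fixed $g\in\mathcal T_2$, the distance from $g$ to $B\mathcal V_n$ tends to zero, so $\mathcal R(g)=\langle D_n,g\rangle+o_p(1)$. We conclude that for every $g\in\mathcal T_1\oplus\mathcal T_2$,
$$\mathcal R(g)=O_p(1),\quad\text{and}\quad\mathcal R(g)=o_p(1)\text{ if every stratum has infinite support.} \tag{C.8}$$

### C.5. Completion of the Proof

*Proof of Theorem 2.1 (1).* Consistency was shown in C.3. Take the free case. The derivative of a component of $\chi$ in direction $u$ is one of
$$b_j,\qquad K_h(t),\qquad\int\Big(x^k-\int x^kdG_0\Big)d\nu .$$
Each is bounded by a multiple of $\|u\|$. By Lemma C.2, it equals $\langle g_\chi,s[u]\rangle$ for a unique $g_\chi\in\mathcal T_1\oplus\mathcal T_2$.

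For a coefficient or a moment, $\mathcal Jg_\chi=0$, and the estimation error is exactly $\langle g_\chi,s[\hat u]\rangle$. For $\Lambda(t)$, we have $\mathcal Jg_\chi=1_{[0,t]}/r_0$, so $\xi(g_\chi)=\mathbb G_ng_\chi-\sqrt nE_n(t)$. The estimation error is then $\langle g_\chi,s[\hat u]\rangle+\hat E(t)$. In every case,
$$\sqrt n\{\chi(\hat\theta)-\chi(\theta_0)\}=\mathbb G_ng_\chi-\mathcal R(g_\chi)+o_p(1).$$
The rate follows from (C.8).

*Proof of Theorem 2.1 (2).* By (C.8), the remainder in the last display is $o_p(1)$. Since $s[G_0]=1$ and $\chi$ has zero derivative in that direction, $g_\chi$ has mean zero.

With infinite supports, the measures with bounded density relative to $G_0$ are dense in $\|\cdot\|_*$. So $g_\chi$ is a limit of scores of regular submodels. The likelihood factorizes, so $g_\chi$ is orthogonal to the scores for the censoring law and, in Design U, for the law of $A$. It is therefore the efficient influence function. Lemma C.2 shows that $I$ is positive definite.

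*Proof of Theorem 2.1 (3).* Take the profile case and fix $b\in\mathbb R^p$. The component of $s[b]$ orthogonal to $\mathcal T_1$ has the form $s[(b,K_h,0)]$, and it equals $b^\top\tilde\ell$ plus an element of $\mathcal T_2$. By (C.7) and (C.8),
$$\sqrt n\,\mathbb P_n\dot m_{\hat\theta}[b]=\mathcal R(b^\top\tilde\ell)+o_p(1)=b^\top\{\mathbb G_n\tilde\ell-\sqrt nI(\hat\beta-\beta_0)\}+o_p(1).$$
The sequence $\hat\beta$ and the maximizers were arbitrary, so this holds uniformly over $\hat\beta=\beta_0+a/\sqrt n$ with $a$ bounded.

The function $pl_n$ is a maximum of uniformly Lipschitz functions of $\beta$. Along a segment in direction $b$, its derivative therefore equals $n\mathbb P_n\dot m_{\hat\theta}[b]$ almost everywhere, at any maximizer. Integrating from $\beta_0$ gives the expansion. Substituting the full maximizer and using part (2) gives the $\chi^2_p$ limit. ∎

## References

Chen, L.-P. (2018). Semiparametric estimation for the transformation model with length-biased data and covariate measurement error. arXiv:1812.10758.

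Franssen, S., Nguyen, J. and van der Vaart, A. (2024). The Bernstein–von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

Hu, P., Tsiatis, A. A. and Davidian, M. (1998). Estimating the parameters in the Cox model when covariate variables are measured with error. *Biometrics* 54, 1407–1419.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 887–906.

Kong, F. H. and Gu, M. (1999). Consistent estimation in Cox proportional hazards model with covariate measurement errors. *Statist. Sinica* 9, 953–969.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Ann. Statist.* 22, 712–731.

Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. *Biometrics* 48, 829–838.

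Sinha, S. and Ma, Y. (2016). Analysis of proportional odds models with censoring and errors-in-covariates. *J. Amer. Statist. Assoc.* 111, 1301–1312.

van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Ann. Statist.* 24, 862–878.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, X. and Wang, Q. (2015). Semiparametric linear transformation model with length-biased data, as cited in Chen (2018).

Xu, Y., Li, Y. and Song, X. (2016). Locally efficient semiparametric estimators for proportional hazards models with measurement error. *Scand. J. Statist.* 43, 558–572.
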